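\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{framed,amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ti}{\mathcal{T}^{(i)}}

\begin{document}
\title{Meeting Deadlines in Multi-Hop Wireless Networks Without Pinwheel Schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study hard end-to-end deadlines for constant-rate flows on fixed routes, in a sliced wireless network with reliable links and arbitrary interference. Jones and Modiano bound the delay of a flow by the sum of the \emph{maximum} inter-scheduling times on its route. In a network with $m$ links, this can lose a factor of order $\log m$ in both throughput and delay. We give a guarantee in terms of \emph{mean} inter-scheduling times. Let $(1/k_e)$ be any achievable vector of activation rates, and let slices be a factor $1+\eps$ wider than stability at these rates requires, where $0<\eps\le1$. A deterministic policy, which finds one maximum-weight activation set per slot, then delivers every packet of an $L$-hop flow within
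\[
O\Bigl(\frac1\eps\Bigl[\log\log(4L)\sum_{e}k_e+\log\frac{2mF}{\eps}\,\max_e k_e\Bigr]\Bigr)
\]
slots, where $F$ is the number of flows and $e$ ranges over the route. The logarithm of the network size is thus paid once per route instead of once per hop. For each fixed rational $\eps\le 1/20$, we show that both terms are optimal up to an absolute constant in the worst case over conflict graphs. For long routes with uniform parameters, we also obtain a leading constant that tends to one as the slices widen.
\end{abstract}

\section{Introduction}

Control and inference applications that run over a wireless network need every packet to arrive on time, and an operator who promises this wants to give up as little capacity as possible. Interference puts the two goals in tension. Capacity depends only on how often each link is activated, whereas delay also depends on how evenly the activations are spread.

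Jones and Modiano~\cite{JM} study this tension in a model where each flow has its own slice of every link on its route. Their main theorem bounds a flow's delay by the sum of the maximum inter-scheduling times of its links, provided each slice can carry the traffic generated during its link's longest gap. Using the theorem requires a conflict-free schedule in which no link ever has a long gap. This is an NP-hard generalization of pinwheel scheduling, for which they give a heuristic. They apply the same theorem to backhaul trees in~\cite{JM2}.

The limits of such schedules are now understood. When only one link can be active at a time, Kawamura~\cite{Kaw} proved that every pinwheel instance of density at most $5/6$ is schedulable. For general constraints on $m$ links, the work of Cicerone et al.~\cite{Cic} and of Mendoza-Cadena et al.~\cite{MC} shows that any achievable rates $1/k_e$ admit a schedule with gaps $O(k_e\log m)$. The latter paper finds this schedule deterministically, and proves that the logarithm is necessary. Combined with~\cite{JM}, this gives delay $O(\log m\sum_e k_e)$, with slices that are $O(\log m)$ times wider than stability requires.

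Deterministic network calculus also adds up worst-case latencies hop by hop~\cite{SV}. In wired networks, Andrews et al.~\cite{AFHLZ} do better by coordinating the links on a route. Jayachandran and Andrews~\cite{JA} carry coordinated scheduling over to wireless networks, with a bound whose per-hop terms grow with the number of links.

More is known when a hard guarantee is not required. Bui et al.~\cite{BSS} bound the mean backlog under backpressure by a quantity quadratic in the route length. Fidler~\cite{Fid} obtains probabilistic delay bounds that are linear in the route length under independence assumptions. Talak et al.~\cite{TKM} express the average age of information under a stationary random policy as a sum of reciprocal activation rates. A stationary random policy, however, eventually leaves a link idle for arbitrarily long.

In this paper we keep the hard guarantee of~\cite{JM} and drop the requirement that every gap be short. A packet is delayed only by gaps that it meets one after another, so it suffices to stop long gaps from lining up along a route. Our policy combines a quadratic Lyapunov function, as in Max-Weight~\cite{TE}, with the greedy minimization of an exponential potential, as in~\cite{Rag,MC}. To our knowledge, the splitting of routes by time scale and the potential used here are new. The contributions are as follows.

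\begin{itemize}
\item In Section~\ref{sec:general}, we state an end-to-end delay bound in terms of mean inter-scheduling times. It holds under any interference model and gives up only a factor $1+\eps$ of the throughput. The network size enters through a single additive term, and the resulting sufficient conditions for meeting deadlines are convex.
\item In Section~\ref{sec:alg}, we design a deterministic policy that attains this bound with one maximum-weight computation per slot.
\item In Section~\ref{sec:long}, we sharpen the constant when the narrowest slice of each flow would be strictly stable on every link of its route. The sum of the $M/M/1$ mean delays along the route is then a hard deadline, up to a factor arbitrarily close to one and an additive logarithmic term.
\item In Section~\ref{sec:lower}, we prove worst-case lower bounds that apply to all policies. For fixed small $\eps$, they match both terms of the general bound, including the factor $\log\log L$.
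\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{System Model}

We use the model of~\cite{JM}. The network has a set $E$ of $m$ directed links. In each slot $t\ge0$ a policy activates a set from a family $\mathcal M\subseteq2^E$, and $\mu_e(t)\in\{0,1\}$ records whether $e$ is active. We assume only that $\mathcal M$ contains all singletons and is closed under taking subsets. The independent sets of a conflict graph are the main example. Let $\mathcal P$ be the convex hull of the indicator vectors of $\mathcal M$. If $x\in\mathcal P$ and $0\le x'\le x$, then $x'\in\mathcal P$.

There are $F$ flows. Flow $i$ receives $\lambda_i>0$ units of fluid traffic per slot, and follows a fixed route $\Ti$ of $L_i$ distinct links. Every link lies on some route. At each $e\in\Ti$ the flow has a first-come-first-served queue and a slice of width $w_{i,e}$, and the widths on $e$ sum to at most its capacity $c_e$. An active link forwards from each queue as much as the slice allows. Rates and widths are rational.

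Traffic can cross its first link in the slot in which it arrives, and it crosses at most one link per slot. Its delay is the number of slots from arrival to delivery, inclusive. The network starts empty and arrivals never stop, which covers every finite horizon. We write $\tau_i^*$ for the largest delay of flow $i$ under a given policy.

\subsection{Policy Structure}

Fix a flow, drop its index, and number its links $1,\dots,L$. Let $a_j=w_j/\lambda$. Let $\lambda A_j(t)$ be the total content of the first $j$ queues just after the arrivals of slot $t$. Then $A_0(t)=0$, and for $j\ge1$ we have $A_j(0)=1$, $A_j(t)\ge A_{j-1}(t)$, and
\begin{equation}\label{eq:rec}
A_j(t+1)=1+\max\{A_j(t)-a_j\mu_j(t),\,A_{j-1}(t)\}.
\end{equation}
This is the usual max-plus recursion for queues in series~\cite{BCOQ}. It is monotone, so widening a slice never increases any $A_j(t)$. Parts (a) and (c) of the next lemma restate~\cite[Cor.~2 and Thm.~1]{JM}.

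\begin{framed}
\begin{lemma}\label{lem:basic}
(a) Under every policy, $\tau^*=\lceil\sup_tA_L(t)\rceil$.

(b) For all integers $0\le t_0\le\dots\le t_L$, we have $\tau^*\ge\sum_{j=1}^L\sum_{t_{j-1}\le t<t_j}(1-a_j\mu_j(t))$.

(c) If a policy gives every flow a finite delay, then some cyclic policy gives every flow a delay that is no larger.
\end{lemma}
\end{framed}

\begin{proof}
(a) The traffic of slot $s$ meets an integer deadline $\tau$ exactly when $A_L(s+\tau)\le\tau$. For $t<\tau$, the bound $A_L(t)\le t+1\le\tau$ is automatic.

(b) By~\eqref{eq:rec}, $A_j(t_j)$ is at least $A_{j-1}(t_{j-1})$ plus the $j$th inner sum.

(c) The backlogs of all flows are bounded and have a common denominator, so their joint value is the same at two times $t'<t''$. Starting at time $0$, repeat the activations of $[t',t'')$ forever. Since $A(0)\le A(t')$, monotonicity bounds the new backlog at time $t$ by the old backlog at time $t'+(t\bmod(t''-t'))$.
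\end{proof}

Let $\overline k_e$ be the maximum inter-scheduling time of link $e$ under a cyclic policy. The main theorem of Jones and Modiano~\cite[Thm.~5]{JM} states that
\begin{equation}\label{eq:JM}
w_{i,e}\ge\lambda_i\overline k_e\ \text{ for all }e\in\Ti
\quad\Longrightarrow\quad
\tau_i^*\le\sum_{e\in\Ti}\overline k_e .
\end{equation}
We replace the existence of such a policy by a condition on averages.

\begin{framed}
\begin{defn}
A vector $(k_e)_{e\in E}$ of real numbers $k_e\ge1$ is \emph{rate-feasible} if $(1/k_e)_{e\in E}\in\mathcal P$. Equivalently, some random activation set contains each link $e$ with probability exactly $1/k_e$.
\end{defn}
\end{framed}

The maximum inter-scheduling times of any cyclic policy that serves every link are rate-feasible. The following example shows that the converse is far from true.

For each $n$-element set $H\subseteq\{1,\dots,3n\}$, create a flow with a private route of $2n$ links, all labeled $H$. Two links conflict if their labels are disjoint, or if their positions on their routes have opposite parity. Choose a parity and an element $v$ uniformly at random, and activate all links of that parity whose label contains $v$. This shows that $k_e=6$ is rate-feasible. Note that $n=\Theta(\log m)$.

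Lov\'asz~\cite{Lov} proved that the $n$-subsets of a $3n$-set cannot be covered by $n+1$ pairwise intersecting families. The labels active in one slot form such a family. Hence, under any policy, some route has no active link during the first $n+1$ slots. Under a cyclic policy, all $2n$ links of this route have $\overline k_e\ge n+2$.

\begin{framed}
\begin{observation}\label{obs}
In this network, under every cyclic policy, there is a flow $i$ for which~\eqref{eq:JM} requires widths of at least $(n+2)\lambda_i$ and certifies no deadline below $2n(n+2)$.
\end{observation}
\end{framed}

Any analysis that adds up worst-case per-link latencies meets the same quadratic obstacle. The next section shows that widths $12\lambda_i$ and deadlines $O(n)$ are in fact achievable for all of these flows together.

\section{General Feasibility}\label{sec:general}

For a rate-feasible vector $k$, define
\[
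S_i=\sum_{e\in\Ti}k_e,\qquad K_i=\max_{e\in\Ti}k_e,\qquad
R_i=1+\Bigl\lfloor\log_2\min\Bigl\{L_i,\ \frac{K_i}{\min_{e\in\Ti}k_e}\Bigr\}\Bigr\rfloor .
\]
The number $R_i$ counts the relevant time scales on the route. Our main result is the following.

\begin{framed}
\begin{theorem}\label{th:main}
Let $k$ be rate-feasible, let $0<\eps\le1$, and suppose that $w_{i,e}\ge(1+\eps)\lambda_ik_e$ for all $i$ and all $e\in\Ti$. Then there is a cyclic policy under which every flow satisfies
\begin{equation}\label{eq:main}
\tau_i^*\le\frac C\eps\Bigl(S_i\ln(8R_i)+K_i\ln\frac{8mF}{\eps}\Bigr),
\end{equation}
where $C$ is an absolute constant. The value $C=900$ suffices.
\end{theorem}
\end{framed}

The proof occupies this section and the next. The factor $\ln(8R_i)$ is always $O(\log\log(4L_i))$. It is constant when the $k_e$ on the route are within a constant factor of one another. In the network of Observation~\ref{obs}, taking $\eps=1$ therefore improves both the slice widths and the deadlines by a factor of order $\log m$.

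We have not optimized $C$, and when a nearly regular schedule is available, \eqref{eq:JM} remains the smaller bound. Theorem~\ref{th:main} needs no such schedule. In particular, it replaces the pinwheel constraints of~\cite{JM} by convex ones.

\begin{framed}
\begin{corollary}\label{cor:convex}
Fix a rational $0<\eps\le1$. Deadlines $\tau_i$ can be met within the link capacities if some rational $x\in\mathcal P$ satisfies the convex constraints
\begin{align*}
(1+\eps)\sum_{i:\,e\in\Ti}\lambda_i&\le c_ex_e&&\text{for all }e,\\
\ln(8+8\log_2L_i)\sum_{e\in\Ti}\frac1{x_e}+\ln\frac{8mF}\eps\,\max_{e\in\Ti}\frac1{x_e}&\le\frac{\eps\tau_i}{C}&&\text{for all }i.
\end{align*}
\end{corollary}
\end{framed}

\begin{proof}
Apply Theorem~\ref{th:main} with $k_e=1/x_e$ and $w_{i,e}=(1+\eps)\lambda_i/x_e$.
\end{proof}

With $\eps=0$, the first constraint describes the whole capacity region for the given routes. Thus only a factor $1+\eps$ of the throughput is given up.

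\subsection{Virtual Lines}

An exponential potential for a whole route must be tuned to the slowest link, and it then charges $K_i$ for every hop. To charge only $k_e$, we treat each time scale separately.

Fix a flow and drop its index. By monotonicity we may assume that $a_j=(1+\eps)k_j$. For $0\le r<R$ let $\kappa_r=K2^{-r}$. The \emph{class} of link $j$ is the largest $r<R$ with $k_j\le\kappa_r$. Let $n_r$ be the number of links of class $r$.

A link $j$ of class $r$ satisfies $\kappa_r<2k_j$, unless $k_j\le K2^{-R}$. In the exceptional case $r=R-1$, and the definition of $R$ forces $2^R>L$, so $\kappa_r<2K/L$. Therefore $\sum_rn_r\kappa_r\le2S+2K\le4S$. Since also $R\le2^{R-1}\le K$, we obtain
\begin{equation}\label{eq:classes}
\sum_r\kappa_r\le2K,\qquad\sum_r(2n_r+1)\kappa_r\le10S,\qquad1\le\kappa_r\le K,\qquad R\le K.
\end{equation}

\emph{Virtual line} $r$ has stages $1,\dots,2n_r+1$. Its even stages are the links of class $r$, in route order. Its odd stages are the runs of other links, possibly empty, that lie before, between and after them. In slot $t$, stage $s$ has the increment
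\[
\xi_s(t)=\begin{cases}1+\eps/2-a_j\mu_j(t),&\text{if $s$ is the even stage of link $j$},\\-\eps/(2R),&\text{if $s$ is odd}.\end{cases}
\]
The virtual backlogs of the line are defined by $B_0(t)=0$, $B_s(0)=0$, and
\begin{equation}\label{eq:virt}
B_s(t+1)=\max\{B_s(t)+\xi_s(t),\,B_{s-1}(t+1)\}.
\end{equation}
We write $B^r_s$ when the line has to be named.

\begin{framed}
\begin{lemma}\label{lem:split}
Under every policy, $A_L(t)\le2S-1+\sum_rB^r_{2n_r+1}(t)$ for all $t$.
\end{lemma}
\end{framed}

\begin{proof}
Let $s_r(j)$ be the stage of line $r$ that contains link $j$, and put $\tilde A_j=\sum_rB^r_{s_r(j)}$. This is nonnegative and nondecreasing in $j$. Link $j$ lies in an even stage of one line and in odd stages of the other $R-1$, so
\begin{equation}\label{eq:tilde}
\tilde A_j(t+1)\ge\tilde A_j(t)+1-a_j\mu_j(t).
\end{equation}
Let $o_j=1+\sum_{l<j}a_l$. We show that $A_j(t)\le\tilde A_j(t)+o_j$ for all $j$, by induction on $t$. This holds at $t=0$. The first branch of~\eqref{eq:rec} is handled by~\eqref{eq:tilde}. The second branch equals $1=o_1$ when $j=1$. When $j>1$, applying~\eqref{eq:tilde} to link $j-1$ gives
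\[
1+A_{j-1}(t)\le\tilde A_{j-1}(t+1)+a_{j-1}+o_{j-1}\le\tilde A_j(t+1)+o_j .
\]
This completes the induction. Finally, $o_L\le1+2(S-1)$ and $B^r_{s_r(L)}\le B^r_{2n_r+1}$.
\end{proof}

\subsection{Exponential Queues}

Fix one virtual line, with scale $\kappa=\kappa_r$, and set
\[
\theta=\frac{\eps}{32\kappa},\qquad g=8R,\qquad\gamma=\frac{\eps^2}{256\kappa R}.
\]
Let $U_s=e^{\theta B_s}$. Define the \emph{exponential queues} $y_s=U_s-U_{s-1}\ge0$ for $s\ge1$, and put $y_0=U_0=1$. The potential of the line is
\[
\Phi=\sum_{s\ge1}g^{-2s}y_s^2 .
\]
Given the state at time $t$ and a candidate activation set $M$, let $Z_s=e^{\theta\xi_s}$ be computed from $M$, and put $Z_0=1$. Define
\[
\hat\Phi(M)=\sum_{s\ge1}g^{-2s}\,(U_sZ_s-U_{s-1}Z_{s-1})^2 .
\]

\begin{framed}
\begin{lemma}\label{lem:drift}
(a) If $M$ is activated in slot $t$, then $\Phi(t+1)\le\hat\Phi(M)$.

(b) If a random set $M$ contains each link $e$ with probability $1/k_e$, then $\E\hat\Phi(M)\le(1-\gamma)\Phi(t)+\gamma$.

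(c) At all times, $U_s\le\frac87g^s\sqrt{1+\Phi}$ for every stage $s$.
\end{lemma}
\end{framed}

\begin{proof}
See Appendix~\ref{app:drift}.
\end{proof}

Part (b) uses only the marginal probabilities of the links. This is why the structure of the interference plays no role.

\section{Algorithm Design}\label{sec:alg}

Let $\Psi$ and $\hat\Psi(M)$ be the sums of $\Phi$ and $\hat\Phi(M)$ over all virtual lines of all flows. Of two consecutive stages, at most one depends on $M$, and it does so through a single link. Hence
\[
\hat\Psi(M)=\hat\Psi(\varnothing)-\sum_{e\in M}W_e,\qquad\text{where }W_e=\hat\Psi(\varnothing)-\hat\Psi(\{e\}).
\]
Minimizing $\hat\Psi$ is therefore a maximum-weight problem.

\begin{framed}
\noindent\textbf{Virtual-Line Max-Weight (VLMW), with parameters $(k,\eps)$.} Start with all virtual backlogs at zero. In each slot:
\begin{enumerate}
\item Compute $W_e$ for every link.
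\item Activate a set $M\in\mathcal M$ that maximizes $\sum_{e\in M}W_e$.
\item Update the virtual backlogs by~\eqref{eq:virt}.
\end{enumerate}
\end{framed}

\begin{proof}[Proof of Theorem~\ref{th:main}]
First run VLMW with parameters $(k,\eps)$, and let $K_*=\max_iK_i$. The chosen set makes $\hat\Psi$ no larger than its mean over a random activation set with marginals $1/k_e$. By Lemma~\ref{lem:drift}(a) and (b),
\[
\Psi(t+1)\le(1-\gamma_{\min})\Psi(t)+\Gamma,
\]
where $\gamma_{\min}$ and $\Gamma$ are the minimum and the sum of $\gamma$ over all lines. By~\eqref{eq:classes}, we have $\gamma_{\min}\ge\eps^2/(256K_*^2)$ and $\Gamma\le F\eps^2/256$. Since $\Psi(0)=0$, induction gives $\Psi(t)\le\Gamma/\gamma_{\min}\le FK_*^2$ for all $t$.

Lemma~\ref{lem:drift}(c) now shows that line $r$ of flow $i$ satisfies
\[
B^r_{2n_r+1}(t)\le\frac{32\kappa_r}\eps\Bigl((2n_r+1)\ln(8R_i)+\ln(2FK_*)\Bigr).
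\]
Sum over $r$, and use~\eqref{eq:classes}, Lemma~\ref{lem:split} and Lemma~\ref{lem:basic}(a). As $\ln8>2$, this gives
\begin{equation}\label{eq:explicit}
\tau_i^*\le\frac{321}\eps S_i\ln(8R_i)+\frac{64}\eps K_i\ln(2FK_*).
\end{equation}

It remains to remove $K_*$. As in~\cite{Cic,MC}, we do so by treating very slow links separately. Put
\[
k'_e=\min\Bigl\{\frac{k_e}{1-\eps/4},\ \frac{4m}\eps\Bigr\}.
\]
Then $1/k'_e\le(1-\eps/4)/k_e+(\eps/4)/m$. Since singletons are feasible, $k'$ is rate-feasible. Also $(1+\eps)k_e\ge(1+\eps/2)k'_e$, so the slices are wide enough for the parameters $(k',\eps/2)$.

Passing from $k$ to $k'$ multiplies $S_i$ and $K_i$ by at most $4/3$, does not increase $R_i$, and makes $K_*\le4m/\eps$. Thus~\eqref{eq:explicit} for VLMW with parameters $(k',\eps/2)$ implies~\eqref{eq:main} with $C=900$. Lemma~\ref{lem:basic}(c) supplies a cyclic policy.
\end{proof}

VLMW produces its schedule one slot at a time, and the cycle never has to be found. Apart from step 2, a slot takes $O(\sum_iL_i)$ real arithmetic operations and exponentiations. The policy reads no actual queue, so nodes that share the input and a tie-breaking rule can run it without exchanging messages.

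Step 2 is NP-hard for general conflict graphs, and is a maximum-weight matching under primary interference. The proof needs only a set of weight at least $\sum_eW_e/k'_e$. If $(1/k_e)$ is given as an explicit mixture of activation sets, it therefore suffices to try those sets and the singletons, after deleting links of negative weight. In that case each slot takes polynomially many operations under any interference model.

\section{Long Routes}\label{sec:long}

The constant in Theorem~\ref{th:main} is large. It can be brought close to that of~\eqref{eq:JM} on long, uniform routes. The bound below has the form of Kleinrock's formula for the mean delay of $M/M/1$ queues in series~\cite{Kle}, but it holds for every packet.

\begin{framed}
\begin{theorem}\label{th:long}
Let $x\in\mathcal P$. Suppose that each flow $i$ has a number $\rho_i$ with $\lambda_i/w_{i,e}\le\rho_i<x_e$ for all $e\in\Ti$. Let $h_i$ be the largest of $1/\rho_i$ and the numbers $1/(x_e-\rho_i)$ for $e\in\Ti$, and let $h_*=\max_ih_i$. For every $0<\delta\le1/2$, there is a cyclic policy under which every flow satisfies
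\[
\tau_i^*\le1+\frac{1+\delta}{1-\delta}\sum_{e\in\Ti}\frac1{x_e-\rho_i}+\frac{6h_i}\delta\ln\frac{3Fh_*}\delta .
\]
\end{theorem}
\end{framed}

\begin{proof}
See Appendix~\ref{app:long}.
\end{proof}

For example, suppose that the constant vector $k_e=k$ is rate-feasible, that all routes have $L$ hops, and that $w_{i,e}=\sigma\lambda_ik$ for a fixed $\sigma>1$. If $L/\ln(2Fk)\to\infty$, then letting $\delta\to0$ slowly gives
\[
\tau_i^*\le\Bigl(\frac\sigma{\sigma-1}+o(1)\Bigr)\sum_{e\in\Ti}k_e .
\]
Theorem~\ref{th:long} is an existence result, and we make no claim about the running time of its policy.

\section{Worst-Case Optimality}\label{sec:lower}

The bound~\eqref{eq:main} differs from the plain sum $S_i$ by the factor $1/\eps$, the additive logarithm, and the factor $\ln(8R_i)$. None of them can be avoided under the hypotheses of Theorem~\ref{th:main}.

\begin{framed}
\begin{theorem}\label{th:lower}
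There is an absolute constant $c>0$ such that, for every rational $0<\eps\le1/20$, there are networks of the following two kinds. In each, interference is given by a conflict graph, $k$ is rate-feasible, $w_{i,e}=(1+\eps)\lambda_ik_e$, and all flows have the same values of $L$, $S$, $K$ and $R$.

(a) The number $m$ is arbitrarily large, $L=1$, and every policy has
\[\max_i\tau_i^*\ge\frac c\eps K\ln\frac{8mF}\eps.\]

(b) The number $R=\log_2(L+1)$ is arbitrarily large, $K\ln(8mF/\eps)\le S/c$, and every policy has
\[\max_i\tau_i^*\ge\frac c\eps S\ln(8R).\]
\end{theorem}
\end{framed}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

In each family the displayed term dominates the other term of~\eqref{eq:main} by an unbounded factor, so each term is needed in its own right.

The routes in part (b) interleave $R$ time scales, each of which contributes equally to $S$. In Lemma~\ref{lem:basic}(b), a slow link can then choose its time interval from $R^{\Omega(1)}$ candidates while only slightly displacing the faster links. The worst of these candidates produces the factor $\ln R$.

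\section{Conclusion}

We showed that hard deadlines in a sliced wireless network can be guaranteed from average activation rates alone, under any interference model and with an arbitrarily small loss of throughput. The network size costs one additive logarithmic term per route. Unequal link rates cost a factor $O(\log\log(4L))$, and both costs are optimal in the worst case over conflict graphs. Our lower bounds use conflict graphs of large degree with no geometric structure, so they leave room for better bounds under restricted interference. We also leave open whether the leading constant of Theorem~\ref{th:long} is optimal.

\appendices

\section{Proof of Lemma~\ref{lem:drift}}\label{app:drift}

Quantities without a time argument refer to time $t$.

(a) By~\eqref{eq:virt}, $y_s(t+1)=\max\{U_sZ_s-U_{s-1}(t+1),0\}$ and $U_{s-1}(t+1)\ge U_{s-1}Z_{s-1}$. Hence $y_s(t+1)^2\le(U_sZ_s-U_{s-1}Z_{s-1})^2$.

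(b) Put $\beta=\theta\eps$ and $\alpha=\beta/(2R)=4\gamma$. At the even stage of a link $j$,
\[
\E\xi_s=-\eps/2,\qquad|\xi_s|\le2\kappa,\qquad\E\xi_s^2=(1+\eps)^2(k_j-1)+\eps^2/4\le4\kappa .
\]
Since $e^z\le1+z+z^2$ for $|z|\le1$, it follows that $\E Z_s^2\le1-\theta\eps+16\theta^2\kappa=1-\beta/2$. At an odd stage, $Z_s^2=e^{-2\alpha}$. In both cases $\E Z_s^2\le1-\alpha$.

Every increment has mean at least $-\eps/2$, so Jensen's inequality gives $\E[Z_sZ_{s-1}]\ge e^{-\beta}\ge1-\beta$. Consequently
\[
\E[Z_s(Z_s-Z_{s-1})]\le\beta,\qquad\E(Z_s-Z_{s-1})^2\le2\beta .
\]
Write $U_sZ_s-U_{s-1}Z_{s-1}=y_sZ_s+U_{s-1}(Z_s-Z_{s-1})$. The mean of its square is at most
\begin{align*}
(1-\alpha)y_s^2+2\beta y_sU_{s-1}+2\beta U_{s-1}^2
&\le\Bigl(1-\frac\alpha2\Bigr)y_s^2+\Bigl(\frac{2\beta^2}\alpha+2\beta\Bigr)U_{s-1}^2\\
&\le\Bigl(1-\frac\alpha2\Bigr)y_s^2+12R^2\alpha\,U_{s-1}^2 .
\end{align*}
Next, $g^{-s}U_{s-1}=\sum_{d=1}^sg^{-d}\cdot g^{-(s-d)}y_{s-d}$. The triangle inequality in $\ell^2$ therefore gives
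\[
\sum_{s\ge1}g^{-2s}U_{s-1}^2\le\frac{1+\Phi}{(g-1)^2}\le\frac{1+\Phi}{49R^2}.
\]
Altogether, $\E\hat\Phi\le(1-\alpha/2)\Phi+\frac{12}{49}\alpha(1+\Phi)\le(1-\gamma)\Phi+\gamma$.

(c) We have $U_s=\sum_{l=0}^sy_l$ and $y_l\le g^l\sqrt{1+\Phi}$. Sum the geometric series, using $g\ge8$. \qed

\section{Proof of Theorem~\ref{th:long}}\label{app:long}

Fix a flow and drop its index. By monotonicity we may assume that $a_j=a=1/\rho$ for all $j$. Put $d_j=1/(x_j-\rho)$ and
\[
u=\frac\delta h,\qquad\theta=\frac{\ln(1+au)}a,\qquad\gamma=\frac{u-\theta}2,\qquad b=\theta+\gamma=u-\gamma .
\]
Then $a>1$, $au\le\delta$, $ud_j\le\delta$, and $b<u<\min_jx_j$. For $0\le y\le1/2$ we have $y/(1+y)\le\ln(1+y)\le y-y^2/3$. Hence
\begin{equation}\label{eq:par}
\frac u{1+\delta}\le\theta\le\frac12,\qquad\gamma\ge\gamma_0:=\frac{\delta^2}{6h_*^2}.
\end{equation}

For a nondecreasing vector $A\in\mathbb R^L$ and a set $M$ of links, define $T_MA$ as follows. If link $j$ is in $M$, then $(T_MA)_j=\max\{A_j-a,A_{j-1}\}$, where in this formula $A_0=-\infty$. The other coordinates are unchanged. Write $T_j=T_{\{j\}}$. These maps preserve nondecreasing vectors, and~\eqref{eq:rec} becomes
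\begin{equation}\label{eq:T}
A(t+1)=\mathbf 1+\max\{T_MA(t),\mathbf 0\}.
\end{equation}

\emph{The potential.} Starting from $A$, apply each $T_j$ at the rings of an independent Poisson clock of rate $x_j$. Let $A^s$ be the state at real time $s$, and define
\[
V(A)=\int_0^\infty e^{bs}\,\E e^{\theta A^s_L}\,ds .
\]
For fixed clocks and fixed $s$, we have $A^s_L=\max_j(A_j+g_j)$ for some $g_j\in[-\infty,0]$ that do not depend on $A$. Therefore $V$ is monotone, $V(A+c\mathbf 1)=e^{\theta c}V(A)$, and $V(\max\{A,A'\})\le V(A)+V(A')$.

\emph{Its value at zero.} If $A=\mathbf 0$, then $D(s)=-A_L^s/a$ counts the departures from exponential servers of rates $x_1,\dots,x_L$ in series, where the first queue is infinite and the others start empty.

Now let all queues start empty, and feed the same servers by an independent Poisson process $P(s)$ of rate $\rho$. There are then at most $D(s)$ departures, so the population $Q(s)$ satisfies $Q(s)\ge P(s)-D(s)$. By monotone coupling, $Q(s)$ is stochastically at most the stationary population. By Jackson's theorem~\cite{Jac}, the stationary queue lengths are independent, and the $j$th equals $l$ with probability $(1-\rho/x_j)(\rho/x_j)^l$. With $z=e^{\theta a}=1+au$, it follows that
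\[
e^{us}\,\E z^{-D(s)}=\E z^{P(s)-D(s)}\le\prod_j\frac{x_j-\rho}{x_j-z\rho}=\prod_j\frac1{1-ud_j}=:\Pi .
\]
Hence $V(\mathbf 0)\le\Pi/\gamma$, and $V$ is finite everywhere.

\emph{Simultaneous activations.} We claim that
\begin{equation}\label{eq:sub}
V(T_MA)-V(A)\le\sum_{j\in M}\bigl(V(T_jA)-V(A)\bigr).
\end{equation}
It suffices to prove this for each function $\exp(\theta\max_j(A_j+g_j))$ in place of $V$. The map $T_j$ lowers only coordinate $j$, so it changes this function only if $j$ is the unique maximizer. Thus at most one term on the right is nonzero. The claim follows because $T_MA\le T_jA\le A$ for every $j\in M$.

\emph{Drift.} Let $X=\sum_jx_j>b$. Conditioning on the first ring gives
\[
(X-b)V(A)=e^{\theta A_L}+\sum_jx_jV(T_jA).
\]
For a random activation set $M$ with marginals $x$, inequality~\eqref{eq:sub} therefore yields
\[
0\le\E V(T_MA)\le(1-b)V(A)-e^{\theta A_L}.
\]
In particular, $e^{\theta A_L}\le V(A)$. Put $\Phi=V(A)/V(\mathbf 0)$. By~\eqref{eq:T}, the mean of $\Phi$ after activating the random set $M$ is at most
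\[
e^\theta\bigl((1-\theta-\gamma)\Phi+1\bigr)\le(1-\gamma_0)\Phi+2 .
\]

In each slot, activate a set that minimizes the next value of the sum of $\Phi$ over all flows. This sum starts at no more than $2F$, so by induction it never exceeds $2F/\gamma_0$. Thus, at all times,
\[
e^{\theta A_L}\le\frac{2F\,\Pi}{\gamma_0^2}\le\Pi\Bigl(\frac{3Fh_*}\delta\Bigr)^4 .
\]
Take logarithms, and use~\eqref{eq:par} together with $\ln\Pi\le\frac u{1-\delta}\sum_jd_j$. Parts (a) and (c) of Lemma~\ref{lem:basic} complete the proof. \qed

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

Each link will be labeled by a random set of letters, and links with disjoint labels will conflict. We first show that a policy can then do little more than choose one letter per slot.

Fix numbers $k_1,\dots,k_L$, a horizon $T$, and an alphabet of $N$ letters. Put $a_j=(1+\eps)k_j$ and $p_j=(1+\eps)/k_j$, so that $a_jp_j\le1+3\eps$. A \emph{random route} is a sequence of independent labels $H_1,\dots,H_L$, where $H_j$ contains each letter independently with probability $p_j$. For a word $u=(u_0,\dots,u_{T-1})$ and a set $J$ of slots, define
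\[
N_j(J)=|\{t\in J:u_t\in H_j\}|,\qquad X_j(J)=|J|-a_jN_j(J),
\]
\[
Y(u)=\max_{0\le t_0\le\dots\le t_L\le T}\ \sum_{j=1}^LX_j([t_{j-1},t_j)).
\]

\begin{lemma}\label{lem:reduce}
Let $n$ be a sufficiently large integer. Suppose that $L\le n$, $1/n\le\eps\le1$, $n^{20}\le k_j\le n^{21}$, $T\le n^{22}$ and $N=n^{26}$. Suppose also that $\Pr(Y(u)\ge z)\ge1/n$ for every word $u$.

Then there is a conflict-graph network with between $n^{39}/4$ and $n^{40}$ node-disjoint routes of $L$ hops, with the following properties. Assigning $k_j$ to the $j$th link of every route is rate-feasible. With widths $a_j\lambda_i$, every policy has $\max_i\tau_i^*\ge z$. Moreover, $\ln(8mF/\eps)\le83\ln n$.
\end{lemma}

\begin{proof}
Call a route \emph{regular} if $N/k_j\le|H_j|\le3n^6$ for all $j$ and consecutive labels are disjoint. By Chebyshev's inequality, $|H_j|$ differs from $Np_j$ by more than $\eps Np_j/2$ with probability at most $4n^{-3}$. Two given labels meet with probability at most $4n^{-14}$. So a random route is irregular with probability at most $1/(2n)$.

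Draw $n^{40}$ independent routes. With positive probability, both of the following hold.
\begin{enumerate}
\item For every word $u$, at least $n^{39}/4$ regular routes have $Y(u)\ge z$.
\item For every two distinct letters, at most $8n$ routes have a label that contains both.
\end{enumerate}
Indeed, the first count has mean at least $n^{39}/2$, and the second has mean at most $4n$. Chernoff's bounds give failure probabilities of at most $e^{-n^{39}/16}$ per word and $e^{-4n/3}$ per pair. There are at most $e^{26n^{22}\ln n}$ words and $n^{52}$ pairs.

Fix such an outcome and keep the regular routes. Let two links conflict when their labels are disjoint. In particular, consecutive links conflict. Activating all links whose label contains a uniformly random letter shows rate-feasibility. The bound on the logarithm follows from $F\le n^{40}$ and $m\le n^{41}$.

Now fix any policy. In each slot, the active labels intersect pairwise. If they all share a letter, let $u_t$ be such a letter. Otherwise call the slot \emph{exceptional}, and choose $u_t$ arbitrarily.

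Exceptional slots serve few routes, by a standard argument for intersecting families (compare~\cite{HM}). Fix a label $H$ that is active in such a slot. For each $v\in H$, fix an active label $H^v$ that misses $v$. Every active label contains some $v\in H$ and some $v'\in H^v$, and these two letters are distinct. So at most $(3n^6)^2\cdot8n=72n^{13}$ routes have an active link in this slot.

Since $72n^{13}T<n^{39}/4$, some regular route with $Y(u)\ge z$ has no active link in any exceptional slot. On this route, $\mu_j(t)=1$ implies $u_t\in H_j$ for all $t<T$. Its delay is at least $z$ by Lemma~\ref{lem:basic}(b).
\end{proof}

The next lemma holds however often the word repeats its letters.

\begin{lemma}\label{lem:thin}
Let $\eps\le1/20$, $p_j\le1/2$ and $\ell\ge1$. For every word and every set $J$ of at most $\ell$ slots,
\[
\Pr\bigl(a_jN_j(J)\le(1-10\eps)\ell\bigr)\ge\eps^2\exp(-800\eps^2\ell/k_j).
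\]
\end{lemma}

\begin{proof}
Change the measure so that each letter occurring in $J$ lies in $H_j$ with probability $(1-14\eps)p_j$. The mean of $a_jN_j(J)$ is then at most $(1+3\eps)(1-14\eps)\ell\le(1-11\eps)\ell$. By Markov's inequality, the event has probability at least $\eps$ under the new measure. Under the original measure, the likelihood ratio has second moment at most
\[
\Bigl(1+\frac{196\eps^2p_j}{1-p_j}\Bigr)^\ell\le\exp(800\eps^2\ell/k_j).
\]
The Cauchy--Schwarz inequality gives the result.
\end{proof}

\subsection*{Part (a)}

Let $n\ge\eps^{-4}$ be large. Take $L=1$, $k_1=n^{20}$ and $T=\lfloor k_1\ln n/(1600\eps^2)\rfloor$. Lemma~\ref{lem:thin} with $J=[0,T)$ and $\ell=T$ gives
\[
\Pr(Y(u)\ge10\eps T)\ge\eps^2n^{-1/2}\ge1/n
\]
for every word. Lemma~\ref{lem:reduce} then gives a network in which every policy has a delay of at least $10\eps T\ge K\ln n/(200\eps)$. Since $\ln(8mF/\eps)\le83\ln n$, this proves (a).

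\subsection*{Part (b)}

Let $D$ be a large power of two. Below, $o(\cdot)$ refers to $D\to\infty$ with $\eps$ fixed, uniformly over words. Put $h=D^5$ and $n=2^{h+1}$. The $L=n-1$ links of a route are the nodes of a complete binary tree of height $h$, listed in the order left subtree, root, right subtree. A node of height $r$ is given the values
\[
\ell_r=2^r\ell_0,\qquad k_{(r)}=\frac{1600\eps^2\ell_r}{\log_2D},\qquad p_{(r)}=\frac{1+\eps}{k_{(r)}},
\]
where $\ell_0$ is the power of two for which $n^{20}\le k_{(0)}<2n^{20}$. Let $T=2h\ell_h$. For large $D$, the size conditions of Lemma~\ref{lem:reduce} hold. Fix a word $u$. We show that $\Pr(Y(u)\ge\eps T)\ge\eps/2$.

\emph{Choosing the intervals.} Give the interval $[0,T)$ to the root, and work down the tree. A node of height $r\ge1$ that receives an interval $I$ is \emph{live} if $|I|\ge2D^2\ell_r$. In that case, its \emph{zone} is the dyadic interval of length $D^2\ell_r$ that contains the midpoint of $I$. The zone lies inside $I$. Divide it into $D$ equal \emph{windows}, and divide each window into $D$ \emph{cells} of length $\ell_r$.

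A live node $j$ picks one of its windows uniformly at random. It \emph{succeeds} if some cell $J$ of that window has $X_j(J)\ge10\eps\ell_r$, and it then keeps the first such cell. Every other internal node keeps the empty interval at an integer point nearest the midpoint of $I$. The parts of $I$ to the left and right of the kept interval go to the left and right children. A leaf keeps all that it receives.

The kept intervals $J_j$ partition $[0,T)$ in route order, so $Y(u)\ge\sum_jX_j(J_j)$. The interval received by a node is independent of that node's label. Give each internal node of height $r$ the weight $\ell_r$, so that the total weight is $h\ell_h=T/2$. We show in three steps that the expected weight of the unsuccessful internal nodes is $o(T)$.

\emph{Step 1: Most nodes are live.} Fix all labels and windows, and follow a uniformly random branch. Let $\nu_r=|I|/\ell_r$ at height $r$, and let $J$ be the interval kept there. Then $\nu_h=2h$ and
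\[
\nu_{r-1}=\nu_r-|J|/\ell_r\pm\Delta_r .
\]
Here the sign is fair, and $\Delta_r$ is $2/\ell_r$ times the distance between the centers of $I$ and $J$, so $\Delta_r\le2D^2$. The terms $|J|/\ell_r$ sum to at most $h$. The signed terms form a martingale of variance at most $4D^4h$.

A node that is not live has $\nu_r<2D^2\le h/2$, so the martingale is below $-h/2$ there. By Chebyshev's inequality, at most a fraction $16/D$ of the nodes at each height are not live.

\emph{Step 2: Repeated letters rarely matter.} Call a letter \emph{shared} in a window if it occurs in two different cells of that window. Suppose that the letter of slot $t$ has occurred before, most recently in slot $t'$. The \emph{span} of $t$ is then the length of the shortest dyadic interval that contains $t'$ and $t$. At height $r$, each shared letter of a window occupies a slot of that window whose span lies in $(\ell_r,D\ell_r]$.

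Suppose that the zone of a live node of height $r$ contains $b$ slots with span in this range. The node's label then contains a shared letter of its chosen window with probability at most $p_{(r)}b/D$. Zones at one height are disjoint, and a given span lies in $(\ell_r,D\ell_r]$ for at most $\log_2D$ values of $r$. So the numbers $b$ sum to at most $T\log_2D$ over the whole tree.

Since $\ell_rp_{(r)}=(1+\eps)\log_2D/(1600\eps^2)$ for every $r$, the nodes whose label contains a shared letter have expected weight $O(\eps^{-2}T\log^2D/D)=o(T)$.

\emph{Step 3: Some cell is underserved.} For each cell $J$ of the window chosen by a live node $j$, let $J^\circ$ be the set of its slots whose letters are not shared. The $D$ events
\[
a_jN_j(J^\circ)\le(1-10\eps)\ell_r
\]
depend on disjoint sets of letters, so they are independent. By Lemma~\ref{lem:thin}, each has probability at least $\eps^2e^{-(\log_2D)/2}\ge\eps^2D^{-3/4}$. The probability that none occurs is at most $\exp(-\eps^2D^{1/4})=o(1)$. If one occurs and $H_j$ contains no shared letter, then the node succeeds.

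\emph{Summing up.} By the three steps, the internal nodes contribute at least $10\eps(1/2-o(1))T$ to $\E\sum_jX_j(J_j)$. The interval of a leaf is independent of its label, so the leaves together contribute at least $-3\eps T$. For large $D$, the mean is therefore at least $\frac32\eps T$. The sum never exceeds $T$, so $\Pr(Y(u)\ge\eps T)\ge\eps/2\ge1/n$.

Lemma~\ref{lem:reduce} now gives a network in which every policy has a delay of at least $\eps T$. In this network $K=k_{(h)}$, $R=h+1$, and
\[
S=(h+1)K\le\frac{1600\eps^2T}{\log_2D}.
\]
Since $\log_2D=\frac15\log_2(R-1)$, we conclude that
\[
\eps T\ge\frac{S\log_2(R-1)}{8000\,\eps},\qquad K\ln\frac{8mF}\eps\le83K\ln n\le83S .
\]
For large $R$ we have $\log_2(R-1)\ge\ln(8R)$, which proves (b). \qed

\end{document}
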